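# Binary Matrix Factorisation and the Hardness of its Linear Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation methods for rank-$k$ binary matrix factorisation ($k$-BMF) rest on a master linear program with one variable for each rank-1 binary matrix. For fixed $k$, the factorisation problem itself has an approximation scheme. In this paper we show that its master LP cannot be approximated within any factor, even if the rank is relaxed. For all constants $K\ge36$ and $\eta>0$, it is NP-hard to distinguish $n\times n$ matrices without missing entries whose LP value is $0$ at rank $36$ from those whose LP value is at least $n^{2-\eta}$ at rank $K$. The main step turns any graph of bounded degree, in polynomial time, into a matrix whose fractional Boolean rank is within $32$ of the fractional chromatic number of the graph. We also show that when a zero is charged once for every rank-1 matrix covering it, the best polynomial time approximation ratio for the integer problem is $\Theta(k)$, unless P = NP.

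## 1. Introduction.

Let $X$ be an $n\times m$ binary matrix with set of ones $E$ and set of zeros $\overline E$. We call $X$ *complete* if it has no missing entries. A *rectangle* is a rank-1 binary matrix, which we identify with its support. The problem $k$-BMF asks for at most $k$ rectangles whose union differs from $X$ in as few known entries as possible. The least $k$ for which the error is zero is the Boolean rank of $X$.

Günlük, Hauser and Kovács [17] show that the compact integer program for $k$-BMF has LP value $0$ whenever $k>1$. They therefore work with a master LP. Let $\mathcal R$ be the set of all rectangles and $\mathcal R_{(i,j)}$ the set of those containing $(i,j)$. For $\rho>0$ the master LP is

$$
\begin{aligned}
(\mathrm{MLP}(\rho))\qquad \zeta_k^\rho(X)=\min_{\xi,q\ge0}\ &\sum_{(i,j)\in E}\xi_{ij}+\rho\sum_{(i,j)\in\overline E}\ \sum_{r\in\mathcal R_{(i,j)}}q_r\\
\text{s.t. }&\sum_{r\in\mathcal R_{(i,j)}}q_r+\xi_{ij}\ge1\qquad (i,j)\in E,\\
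&\sum_{r\in\mathcal R}q_r\le k.
\end{aligned}
$$

For $\rho=1/k$ this gives the LP value of their exact model $\mathrm{MIP_F}$, and also of the earlier model EIP of Lu, Vaidya and Atluri [21]; see [17, Propositions 3 and 5]. Requiring $q$ to be binary gives $\mathrm{MIP}(\rho)$, in which a zero is charged once for each rectangle covering it. Their preferred method solves $\mathrm{MLP}(1)$ by column generation and then solves $\mathrm{MIP}(1)$ over the columns found.

In applications $k$ is small, so one would like to solve the master LP, at least approximately, in polynomial time for fixed $k$. A simple example shows that the LP behaves differently from the integer problem. A complete matrix of Boolean rank $k$ has at most $2^k$ distinct rows and columns, so zero error is easy to recognise for fixed $k$. Now let $X=J_n-I_n$, the all ones matrix with its diagonal set to zero. For a uniformly random $A\subseteq[n]$, the rectangle $A\times([n]\setminus A)$ contains no zero and contains each one with probability $\frac14$. Hence $\zeta_4^\rho(X)=0$ for every $n$, although $X$ has $n$ distinct rows.

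### 1.1. Complexity and related work.

Computing the Boolean rank is NP-hard [23], and so is approximating it within a factor $n^{1-\varepsilon}$ [6]. Under the Exponential Time Hypothesis, deciding whether it is at most $k$ takes time doubly exponential in $k$ [7]. In all of these reductions the rank grows with the matrix.

For fixed $k$ and complete $X$, the problem $k$-BMF has a polynomial time approximation scheme, and even a randomised one running in linear time [5, 13]. Exact optimisation is NP-hard already for $k=1$ [15], where $\mathrm{MLP}(1)$ coincides with 1-BMF. The pricing problem of column generation is also NP-hard. Neither fact rules out an approximation scheme for the master LP.

Fractional covers by rectangles were studied in [20, 25]. In [17] the master LP is shown to have positive value when $X$ has more than $k$ isolated ones. To our knowledge, it was not known whether positivity can be decided in polynomial time for each fixed $k$.

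We use the recent proofs that $d$-to-1 games with perfect completeness are hard, due to Fei, Minzer and Wang [10] for $d=4$ and to OpenAI [22] for $d=2$. Their connection to graph colouring is due to Dinur, Mossel and Regev [9] and Guruswami and Sandeep [18].

### 1.2. Our contribution.

We determine how well these programs can be approximated on complete matrices for large fixed $k$, assuming P ≠ NP.

| Program | Best polynomial time ratio | Source |
|---|---|---|
| $\mathrm{MIP_F}$, that is, $k$-BMF | $1+\varepsilon$ | [5, 13] |
| $\mathrm{MIP}(1)$ | $\Theta(k)$ | Theorem 3 |
| $\mathrm{MLP}(\rho)$, $k\ge36$ | none, even if the rank may be raised to any constant | Theorem 2 |

Thus the relaxation is much harder to approximate than the problem it relaxes. Equivalently, the fractional Boolean rank cannot be approximated within any function of its value, although the Boolean rank is fixed-parameter tractable.

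The main new ingredient is Theorem 1. It removes the missing entries from a sparse instance while changing the fractional Boolean rank by at most an absolute constant. Its proof uses the discrepancy bound of Babai, Nisan and Szegedy [3] and adapts the transference method of Green and Tao [16] and Conlon, Fox and Zhao [8].

Theorems 1 and 3 do not depend on the preprints [10, 22]. Theorem 2 needs either one of them: [22] gives the constant $36$, and [10] gives $40$.

Section 2 relates the master LP to fractional covers, and Section 3 gives the construction. Section 4 proves the hardness of the LP and Section 5 that of $\mathrm{MIP}(1)$. The appendix derives the colouring result that we need.

## 2. The master LP and fractional covers.

A rectangle is *zero-free* if it contains no entry of $\overline E$. For a weight vector $y$ and a set $S$, we write $y(S)$ for the total weight in $S$.

**Definition 1.** The *fractional Boolean rank* $\mathrm{br}^*(X)$ is the least total weight of a non-negative weighting of zero-free rectangles that covers each entry of $E$ with weight at least $1$.

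By duality, $\mathrm{br}^*(X)$ is the maximum of $y(E)$ over all $y\in\mathbb R_+^E$ that give weight at most $1$ to every zero-free rectangle.

**Proposition 1.** *Let $E\neq\emptyset$ and $\rho>0$.*

*(a) $\zeta_k^\rho(X)=0$ if and only if $\mathrm{br}^*(X)\le k$.*

*(b) $\zeta_k^\rho(X)\ge\min\{1,\rho\}\,(1-k/\mathrm{br}^*(X))$.*

*(c) Repeating every row and column $s$ times leaves $\mathrm{br}^*$ unchanged and multiplies $\zeta_k^\rho$ by $s^2$.*

*Proof.* Part (a) follows from the definitions.

For (b), let $\beta=\mathrm{br}^*(X)$ and let $y$ be an optimal dual solution. Let $(\xi,q)$ be feasible for $\mathrm{MLP}(\rho)$, and let $q'$ be the total weight of the rectangles that contain a zero. Summing the covering constraints with multipliers $y$ gives
$$\beta\le k+\beta q'+\beta\sum\xi_{ij}.$$
The objective value is at least $\min\{1,\rho\}(q'+\sum\xi_{ij})$, which proves (b).

For (c), any solution for $X$ extends to the larger matrix at $s^2$ times the cost. Conversely, restrict a solution for the larger matrix to one random copy of each row and column. This divides the cost by $s^2$ in expectation. Both operations preserve zero-free covers. ∎

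The *conflict graph* $\Gamma(X)$ has vertex set $E$, with $(i,j)$ adjacent to $(i',j')$ if $(i,j')$ or $(i',j)$ is a zero. Its stable sets are the subsets of $E$ that lie in a zero-free rectangle. Hence $\mathrm{br}^*(X)$ is the fractional chromatic number $\chi_f(\Gamma(X))$, and the isolation number of $X$ is the clique number of $\Gamma(X)$.

Every graph $G$ is the conflict graph of an incomplete matrix: put ones on the diagonal and zeros at the edges, as in Orlin's reduction [23], and leave the rest missing. The difficulty is to obtain a complete matrix. If the missing entries are set to $1$, the weight needed to cover them can be bounded in terms of the maximum degree $D$ (compare [1]), but in general it grows with $D$. Since $\chi_f(G)\le D+1$, a large gap requires a large degree. We therefore need a construction whose cost does not depend on $D$.

## 3. Removing the missing entries.

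In this section $G$ is a simple graph with vertex set $V$ and maximum degree at most $D$, and $\varepsilon>0$. We replace each vertex by a set of words, in such a way that zeros occur only between words at Hamming distance one.

### 3.1. The construction.

Let
$$\Delta=\max\{3,2D\},\qquad h=\lceil4\Delta^6/\varepsilon^2\rceil,\qquad L=2^{\Delta+1}\Delta h,$$
and let $p$ be the least prime with $p\ge\max\{|V|,\Delta^2\}$.

Colour the edges of $G$ properly with colours from $[\Delta]$, which can be done greedily. For $\tau\in[\Delta]$, let $\mathcal P_\tau$ be the partition of $V$ into the edges of colour $\tau$ and singletons. Give the blocks of $\mathcal P_\tau$ distinct names in $\mathbb F_p$, and let $c_\tau(v)$ be the name of the block containing $v$.

The alphabet is $\Sigma=\mathbb F_p^{[\Delta]\times\{0,\dots,L\}}$. A *word* is an element $w=(w_1,\dots,w_\Delta)$ of $\Sigma^\Delta$, and its letter $w_\sigma$ has coordinates $w_{\sigma\tau l}$. Define
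$$g_\tau(w)=\sum_{\sigma\ne\tau}w_{\sigma\tau0}+\sum_{l=1}^L\ \prod_{\sigma\ne\tau}w_{\sigma\tau l}.$$
These functions have two properties.

* **(P1)** $g_\tau$ does not depend on the letter $w_\tau$.
* **(P2)** For uniform $w$, the values $g_1,\dots,g_\Delta$ are independent and uniform. If all letters except $w_\tau$ are fixed, the values $g_\sigma$ with $\sigma\neq\tau$ are still independent and uniform.

Property (P2) holds because, for $\sigma\ne\tau$, the coordinate $w_{\tau\sigma0}$ is a summand of $g_\sigma$ and occurs nowhere else.

For $v\in V$ let
$$\Omega_v=\{w:\ g_\tau(w)=c_\tau(v)\text{ for all }\tau\in[\Delta]\}.$$
By (P2), each $\Omega_v$ contains a fraction $p^{-\Delta}$ of all words. The sets $\Omega_v$ are disjoint, since two vertices share a block for at most one $\tau$. We call $v$ the *label* of the words in $\Omega_v$.

The complete matrix $X_G$ has one row and one column for each labelled word. Its entry $(w,w')$ is $0$ if $w$ and $w'$ have different labels and differ in exactly one letter. All other entries are $1$.

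If two words differ only in letter $\tau$, then by (P1) their labels lie in the same block of $\mathcal P_\tau$. Hence

$$\text{every zero of }X_G\text{ lies in }\Omega_u\times\Omega_v\text{ for some edge }uv\text{ of }G.\tag{1}$$

The matrix has at most $p^{\Delta^2(L+1)}$ rows. For fixed $D$ and $\varepsilon$ it can be built in time polynomial in $|V|$.

### 3.2. The upper bound.

We cover the ones between different labels by the usual hashing test for Hamming distance; see for example [19].

**Proposition 2.** *The ones of $X_G$ between words of different labels can be covered by zero-free rectangles of total weight at most $32$. Consequently $\mathrm{br}^*(X_G)\le\chi_f(G)+32$.*

*Proof.* Choose a uniformly random set $T\subseteq[\Delta]$ and independent uniformly random functions $\alpha:\Sigma^T\to\{0,1\}$ and $\beta:\Sigma^{[\Delta]\setminus T}\to\{0,1\}$. Let $A$ be the set of labelled words on which $\alpha=\beta=1$, and $B$ the set of those on which $\alpha=\beta=0$. A word of $A$ and a word of $B$ differ both inside and outside $T$, so $A\times B$ is zero-free.

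Let $(w,w')$ be a one between different labels. Then $w$ and $w'$ differ in at least two letters. With probability at least $\frac12$ they differ both inside and outside $T$. In that case the four hash values are independent, and $(w,w')\in A\times B$ with probability $\frac1{16}$. Scaling the distribution of $A\times B$ by $32$ gives the required cover.

For a stable set $S$ of $G$, let $\Omega_S=\bigcup_{v\in S}\Omega_v$. By (1), the rectangle $\Omega_S\times\Omega_S$ is zero-free. A fractional colouring of $G$ therefore covers the remaining ones. ∎

### 3.3. The lower bound.

We show that the diagonal of $X_G$ is almost as expensive to cover as $G$ is to colour. Expectations are over a uniform word, labelled or not. For a block $C\in\mathcal P_\tau$ with name $c$, let
$$\nu_{\tau C}(w)=p\cdot\mathbf 1[g_\tau(w)=c].$$
This function has mean $1$. We first need the discrepancy bound of [3], whose proof we include.

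**Lemma 1.** *Let $C\in\mathcal P_\tau$. For each $\sigma\ne\tau$, let $\varphi_\sigma:\Sigma^\Delta\to[-1,1]$ be a function that does not depend on $w_\sigma$. Then*
$$\Big|\mathbb E\Big[(\nu_{\tau C}-1)\prod_{\sigma\ne\tau}\varphi_\sigma\Big]\Big|\le p^{1-2\Delta h}.$$

*Proof.* Fix all coordinates except the vectors $z_\sigma=(w_{\sigma\tau l})_{l=1}^L$ for $\sigma\neq\tau$. Then $g_\tau$ is a constant plus the multilinear form $\Lambda(z)=\sum_l\prod_\sigma z_{\sigma l}$. With $\omega=e^{2\pi i/p}$ we have
$$\nu_{\tau C}-1=\sum_{t\in\mathbb F_p\setminus\{0\}}\omega^{t(g_\tau-c)}.$$

Fix $t\ne0$ and apply the Cauchy–Schwarz inequality once for each $\sigma\neq\tau$. The step for $\sigma$ removes $\varphi_\sigma$ and replaces $z_\sigma$ in $\Lambda$ by the difference of two independent copies, which is again uniform. Hence
$$\Big|\mathbb E\Big[\omega^{t\Lambda}\prod_\sigma\varphi_\sigma\Big]\Big|^{2^{\Delta-1}}\le\mathbb E\big[\omega^{t\Lambda}\big].$$
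Averaging over one of the vectors shows that the right-hand side is the probability that, for every $l$, the product of the other $\Delta-2$ coordinates $z_{\sigma l}$ vanishes. This is at most $((\Delta-2)/p)^L\le p^{-L/2}$. So each of the $p-1$ values of $t$ contributes at most $p^{-L/2^\Delta}=p^{-2\Delta h}$. ∎

Fix weights $y\in\mathbb R_+^V$ with $y(V)=\chi_f(G)$ and $y(S)\le1$ for every stable set $S$.

**Definition 2.** Let $0\le t\le\Delta$. A *$t$-system* is a family of functions $f_{v\tau}:\Sigma^\Delta\to\mathbb R_+$, for $v\in V$ and $\tau\in[\Delta]$, such that $f_{v\tau}$ does not depend on $w_\tau$ and every $C\in\mathcal P_\tau$ satisfies
$$\sum_{v\in C}f_{v\tau}\le\begin{cases}1&\text{if }\tau\le t,\\ \nu_{\tau C}&\text{if }\tau>t.\end{cases}$$
Its *value* is $\Phi(f)=\sum_v y_v\,\mathbb E\big[\prod_\tau f_{v\tau}\big]$.

We will see that a zero-free rectangle gives a $0$-system, and that a $\Delta$-system gives a random stable set of $G$. The next lemma leads from one to the other.

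**Lemma 2.** *For every $(\tau-1)$-system $f$ there is a $\tau$-system $f'$ with $\Phi(f)\le\Phi(f')+2y(V)/\sqrt h$.*

*Proof.* For $v\in V$ and $C\in\mathcal P_\tau$ define
$$F_v=\mathbb E_{w_\tau}\Big[\prod_{\sigma\ne\tau}f_{v\sigma}\Big],\qquad M_C=\max_{v\in C}\ y_vF_v.$$
These functions do not depend on $w_\tau$. In $F_v$, bound the factors with $\sigma<\tau$ by $1$ and those with $\sigma>\tau$ by the corresponding functions $\nu$. Then (P2) gives $0\le F_v\le1$.

For $v\in C$, let $f'_{v\tau}$ be the indicator that $v$ is the first vertex of $C$ attaining the maximum in $M_C$. Leave all other functions unchanged. Then $f'$ is a $\tau$-system, and
$$\Phi(f')=\sum_{C\in\mathcal P_\tau}\mathbb E[M_C],\qquad \Phi(f)=\sum_vy_v\,\mathbb E[f_{v\tau}F_v]\le\sum_{C\in\mathcal P_\tau}\mathbb E[\nu_{\tau C}M_C].$$
It therefore suffices to prove
$$\big|\mathbb E[(\nu_{\tau C}-1)M_C]\big|\le2y(C)/\sqrt h.\tag{2}$$

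Let $C=\{u,v\}$. A singleton block is treated in the same way, with the second weight set to $0$. We approximate the maximum by the Bernstein polynomial
$$B(a,b)=\sum_{i,j=0}^h\max\Big\{\frac{y_ui}h,\frac{y_vj}h\Big\}\binom hi\binom hj a^i(1-a)^{h-i}b^j(1-b)^{h-j}.$$
A binomial proportion from $h$ trials has standard deviation at most $1/(2\sqrt h)$, so
$$|M_C-B(F_u,F_v)|\le y(C)/(2\sqrt h).$$
Since $\mathbb E|\nu_{\tau C}-1|\le2$, replacing $M_C$ by $B(F_u,F_v)$ changes the left-hand side of (2) by at most $y(C)/\sqrt h$. Moreover $\sum_i\binom hi2^{h-i}=3^h$, so the absolute values of the coefficients of $B$ sum to at most $9^hy(C)\le p^hy(C)$.

Consider a monomial $F_u^iF_v^j$ with $i,j\le h$. Write each of its factors as an average over its own independent copy of $w_\tau$. For fixed values of these copies, the integrand has the form $\prod_{\sigma\ne\tau}\varphi_\sigma$, where $\varphi_\sigma$ is a product of at most $2h$ evaluations of $f_{u\sigma}$ and $f_{v\sigma}$. Thus $\varphi_\sigma$ does not depend on $w_\sigma$ and takes values in $[0,p^{2h}]$. Lemma 1 gives
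$$\big|\mathbb E[(\nu_{\tau C}-1)F_u^iF_v^j]\big|\le p^{2h(\Delta-1)}\,p^{1-2\Delta h}=p^{1-2h}.$$
The whole polynomial therefore contributes at most $p^{1-h}y(C)\le y(C)/\sqrt h$. This proves (2). ∎

**Proposition 3.** $\mathrm{br}^*(X_G)\ge\chi_f(G)-\varepsilon$.

*Proof.* Give weight $y_v/|\Omega_v|$ to each diagonal entry $(w,w)$ with $w\in\Omega_v$. The total weight is $y(V)$. Let $A\times B$ be a zero-free rectangle and let $I=A\cap B$. The weight of the rectangle is $\sum_vy_v|I\cap\Omega_v|/|\Omega_v|$.

Set $f_{v\tau}(w)=p$ if some word of $I\cap\Omega_v$ agrees with $w$ outside letter $\tau$, and $f_{v\tau}(w)=0$ otherwise. If $f_{v\tau}(w)>0$, then $g_\tau(w)=c_\tau(v)$ by (P1). For given $w$ and $\tau$ this happens for at most one $v$. Otherwise $I$ would contain two words with different labels that differ only in letter $\tau$, and $A\times B$ would contain a zero.

Hence $f$ is a $0$-system. On $I\cap\Omega_v$ we have $\prod_\tau f_{v\tau}=p^\Delta$, so the weight of the rectangle is at most $\Phi(f)$. Applying Lemma 2 for $\tau=1,\dots,\Delta$ gives a $\Delta$-system $f'$ with
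$$\Phi(f)\le\Phi(f')+2\Delta y(V)/\sqrt h.$$

Fix a word $w$. Independently for each $\tau$ and each block of $\mathcal P_\tau$, select at most one vertex of the block, choosing $v$ with probability $f'_{v\tau}(w)$. Let $S$ be the set of vertices selected for every $\tau$. Each edge of $G$ is a block, so $S$ is stable. It contains $v$ with probability $\prod_\tau f'_{v\tau}(w)$. Averaging over $w$ gives $\Phi(f')\le1$.

Thus every zero-free rectangle has weight at most $1+2\Delta y(V)/\sqrt h$. Since $y(V)\le D+1\le\Delta$, duality gives
$$\mathrm{br}^*(X_G)\ge\frac{y(V)}{1+2\Delta y(V)/\sqrt h}\ge y(V)-\frac{2\Delta^3}{\sqrt h}\ge\chi_f(G)-\varepsilon.\qquad∎$$

### 3.4. The transfer theorem.

**Theorem 1.** *Fix $D$ and $\varepsilon>0$. From a graph $G$ of maximum degree at most $D$ one can compute, in polynomial time, a complete square binary matrix $X$ with*
$$\chi_f(G)-\varepsilon\le\mathrm{br}^*(X)\le\chi_f(G)+32.$$
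*The same holds for an incomplete matrix $Y$ with at most $D$ known entries in each row and column, with $\mathrm{br}^*(Y)$ in place of $\chi_f(G)$.*

*Proof.* Take $X=X_G$ and apply Propositions 2 and 3. For the second statement use $G=\Gamma(Y)$, which has maximum degree at most $2D^2$. ∎

The theorem has a consequence that needs no complexity assumption. Let $\bar\vartheta$ denote the Lovász theta number of the complement of a graph. Then $\bar\vartheta(\Gamma(X))$ is a semidefinite bound lying between the isolation number and $\mathrm{br}^*(X)$.

**Corollary 1.** *There are complete matrices with $\bar\vartheta(\Gamma(X))\le35$ and arbitrarily large $\mathrm{br}^*(X)$.*

*Proof.* Let $G$ be the graph on $\{\pm1\}^{8t}$ in which vectors at Hamming distance $6t$ are adjacent. Adjacent vectors have normalised inner product $-\frac12$, so $\bar\vartheta(G)\le3$. By Frankl and Rödl [14], its stable sets have size at most $(2-c)^{8t}$ for some $c>0$. Hence $\chi_f(G)$ and $\mathrm{br}^*(X_G)$ tend to infinity with $t$.

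By (1), the ones between words of equal label induce a subgraph of $\Gamma(X_G)$ that has a homomorphism to $G$. By Proposition 2, the other ones induce a subgraph with $\chi_f\le32$. The parameter $\bar\vartheta$ is monotone under homomorphisms, at most $\chi_f$, and subadditive over partitions of the vertex set. The bound follows. ∎

## 4. Hardness of the master LP.

We need the following bounded degree form of the hardness of colouring. It is derived from [9, 22] in the appendix. Using [10] in place of [22] gives the same statement with $8$ colours.

**Proposition 4.** *For every $K>4$ there is a $D$ such that it is NP-hard to distinguish, among graphs of maximum degree at most $D$, those that are $4$-colourable from those with $\chi_f\ge K$.*

**Theorem 2.** *Fix an integer $K\ge36$ and rationals $\rho,\eta>0$. Given a complete $n\times n$ binary matrix $X$, it is NP-hard to distinguish between the following cases.*

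*(a) $\mathrm{br}^*(X)\le36$, and so $\zeta_k^\rho(X)=0$ for all $k\ge36$.*

*(b) $\mathrm{br}^*(X)\ge2K$ and $\zeta_K^\rho(X)\ge n^{2-\eta}$.*

*Proof.* Take $G$ from Proposition 4 with $2K+1$ in place of $K$, and apply Theorem 1 with $\varepsilon=1$. This gives an $N\times N$ matrix $X_0$ with $\mathrm{br}^*(X_0)\le36$ or $\mathrm{br}^*(X_0)\ge2K$. In the second case, Proposition 1(b) gives $\zeta_K^\rho(X_0)\ge\theta$, where $\theta=\min\{1,\rho\}/2$.

Obtain $X$ by repeating every row and column $s=\lceil N^2/\theta\rceil^{\lceil1/\eta\rceil}$ times. Then $n=sN$ is polynomial in $N$, and $s^2\theta\ge n^{2-\eta}$. Parts (a) and (c) of Proposition 1 complete the proof. ∎

Case (a) does not depend on $\rho$. Taking $\rho=1/K$ therefore gives the same result for the LP relaxations of $\mathrm{MIP_F}$ and EIP.

Unless P = NP, no polynomial time algorithm finds an LP solution of rank $K$ whose value is within any factor of $\zeta_{36}^\rho$. This applies in particular to column generation with any pricing rule. The theorem also limits possible extensions of the isolation bound of [17]. Unless NP = coNP, no family of short, efficiently checkable certificates for $\zeta_{36}^\rho>0$ covers all matrices with $\mathrm{br}^*\ge2K$.

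We next show that $n^{2-\eta}$ cannot be replaced by $\varepsilon n^2$. The proof is a routine use of exhaustive sampling [2].

**Proposition 5.** *For fixed $k$, $\rho$ and $\varepsilon>0$, a solution of $\mathrm{MLP}(\rho)$ of value at most $\zeta_k^\rho(X)+\varepsilon nm$ can be found in polynomial time.*

*Proof.* Pad an optimal $q$ with the empty rectangle so that its total weight is $k$. Draw $t$ rectangles independently from $q/k$ and give each of them weight $k/t$. The coverage of each entry keeps its mean and has variance at most $k^2/t$. Hence some solution of this form has value at most $\zeta_k^\rho(X)+knm/\sqrt t$.

Such a solution assigns a subset of $[t]$ to every row and column. The cost of an entry depends only on its value and these two subsets, and is at most $c=\max\{1,\rho k\}$.

Enumerate all $s$-tuples of rows together with all choices of their subsets. For each choice, give every column the subset that is cheapest on the tuple, and then give every row its cheapest subset. Return the best solution found.

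Consider a uniformly random tuple with the subsets of a best solution of the above form. It estimates the cost of each of the $2^t$ choices for a column with standard deviation at most $cn/\sqrt s$. The expected loss is therefore at most $2^{t+1}cnm/\sqrt s$. Choose first $t$ and then $s$ to be large enough constants. ∎

## 5. Hardness under the weighted objective.

For a rank-$k$ factorisation, let $\zeta_F$ be its squared Frobenius error and $\zeta(1)$ its value in $\mathrm{MIP}(1)$. Then $\zeta_F\le\zeta(1)\le k\zeta_F$ [17]. The approximation scheme for $k$-BMF thus approximates $\mathrm{MIP}(1)$ within a factor $(1+\varepsilon)k$. We show that this is optimal up to a constant.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $\mathrm{MIP}(1)$ on complete matrices within a factor $ck$.*

*Proof.* Take a 3-CNF formula on $N$ variables in which every clause has three distinct variables and every variable occurs five times. For some $\gamma\in(0,1)$, it is NP-hard to decide whether the formula is satisfiable or every assignment fails at least a fraction $\gamma$ of its clauses [11]. We first encode the formula in a graph and then encode the graph in a matrix.

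*The graph.* Greedily give each literal $\ell$ a number $a_\ell\in\{2,\dots,13\}$, so that literals sharing a clause or a variable get different numbers. We build a bipartite graph $H$ on row nodes and column nodes. Each node holds a set of cells of a $13\times13$ grid.

* Each clause is a row node holding the horizontal line $\{1\}\times[13]$.
* Each variable is a row node holding the horizontal line $\{2\}\times[13]$.
* Each literal $\ell$ is a column node holding the vertical line $[13]\times\{a_\ell\}$. It is joined to its clauses and to its variable.
* Each literal $\ell$ is also joined to a private row node holding only $(3,a_\ell)$. Each variable is joined to a private column node holding only $(2,1)$. We call these private nodes *pins*.

The graph has $10N$ edges, and the ends of each edge share exactly one cell. A *selection* deletes at most two cells from each node that is not a pin. An edge is *violated* if both its ends keep their shared cell.

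A satisfying assignment gives a selection with no violated edge. A true literal deletes $(1,a_\ell)$ and $(3,a_\ell)$, and a false literal deletes $(2,a_\ell)$ and $(3,a_\ell)$. A variable deletes $(2,1)$ and the cell it shares with its true literal. A clause deletes the cells it shares with its false literals.

Conversely, given a selection, call $\ell$ *chosen* if it deletes $(1,a_\ell)$. A clause with no chosen literal has a violated edge. If both literals of a variable are chosen, then one of the five edges among the variable, its literals and their pins is violated, since otherwise the variable would have to delete three cells.

Make a variable true exactly when its positive literal is chosen. Every failed clause then has a violated edge or contains a variable with both literals chosen. There are $5N/3$ clauses and each variable is in five of them. In the negative case, every selection therefore violates at least $\gamma N/3$ edges.

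*The matrix.* Let $s=\lfloor(k-1)/169\rfloor$. Identify $[k]$ with $s$ copies of the grid together with some spare elements, one of which we call $e_0$. The rows and columns of $X$ carry subsets of $[k]$.

* Each node of $H$ gives a row or a column. It carries $e_0$ and the cells of the node in all $s$ copies.
* There is an *anchor row* for each 3-subset of a vertical line in each copy, and for each spare singleton.
* *Anchor columns* are defined in the same way with horizontal lines.

Each anchor is repeated $kN$ times. An entry is $1$ if the two sets meet and the entry is not an edge of $H$, and is $0$ otherwise.

A factorisation assigns to each row and column the set of rectangles containing it, which is a subset of $[k]$. If the formula is satisfiable, use the sets above after applying a selection with no violated edge in every copy. A line with two cells deleted still meets all its 3-subsets, so every entry involving an anchor is correct. The entries between nodes are all covered by $e_0$, and the edges of $H$ are covered by nothing else. Hence $\zeta(1)\le10N$.

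Now consider the negative case. By [17, Lemma 1], some optimal factorisation treats repeated rows and columns identically. If it makes an error in an anchor row or column, it costs at least $kN$. Assume that it makes no such error.

With repetitions removed, the submatrix on the anchors is block diagonal. It has one block for each copy of the grid and a $1\times1$ block for each spare element. The ones of a grid block are partitioned into $169$ *stars* of size $66\times66$, each consisting of the anchors through one cell.

Take a zero-free rectangle in a grid block whose rows lie in $j$ vertical lines and whose columns lie in $j'$ horizontal lines. Each of its rows meets all $j'$ horizontal lines, and each of its columns meets all $j$ vertical lines. So $j,j'\le3$, and the rectangle has at most $\phi(j)\phi(j')$ entries, where
$$\phi(j)=j\binom{13-j}{3-j}=66,\ 22,\ 3\qquad\text{for }j=1,2,3.$$
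A grid block thus needs at least $169$ rectangles, and with exactly $169$ they must be the stars. All $k$ rectangles are needed for the blocks together. After renaming the rectangles, every anchor is therefore assigned exactly the set that it carries.

A node holding a line must meet every 3-subset of that line, so it omits at most two of its cells in each copy. A pin has zeros at all grid anchors that avoid its cell. It can therefore use no other cell of a copy, and it must use its own.

Each copy thus defines a selection, and each violated edge adds $1$ to $\zeta(1)$. The optimal value is at least $\min\{kN,s\gamma N/3\}=s\gamma N/3$. The ratio between the two cases is $s\gamma/30$, which is linear in $k$. ∎

## 6. Conclusions and further work.

We have shown that, at fixed rank, both relaxing integrality and charging zeros by multiplicity make binary matrix factorisation harder to approximate. These are worst-case results on very large matrices, and they do not conflict with the good computational results reported in [17].

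The constant $36$ is probably not optimal. For $k\le3$ the test $\zeta_k^\rho(X)=0$ takes polynomial time on complete matrices. Indeed, by [4], a matrix with sufficiently many distinct rows or columns contains $I_5$, $J_5-I_5$ or the $5\times5$ triangular matrix of ones, up to permutations. Each of these has $\mathrm{br}^*>3$, and all other matrices reduce to bounded size. The range $4\le k\le35$ remains open. It would also be useful to find conditions on the data under which the master LP can be solved efficiently.

## Appendix A. Colouring graphs of bounded degree.

We prove Proposition 4. The reduction is that of [9, 18]. We bound the degree by using expanders in the manner of the zig-zag product [24].

A *$d$-to-1 game* has alphabets $\Sigma_1,\Sigma_2$ and a multiset $\mathcal F$ of constraints. Each constraint $f$ has a left variable, a right variable and a map $\pi_f:\Sigma_1\to\Sigma_2$ whose fibres have size at most $d$. It is satisfied if $\pi_f$ maps the value of the left variable to the value of the right one. We use two results.

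**(G)** ([22] for $d=2$, [10] for $d=4$.) For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable $d$-to-1 games from those in which at most a fraction $\gamma$ of the constraints can be satisfied.

**(I)** ([9, Theorem 3.1].) Let $T$ be a symmetric, irreducible and aperiodic Markov operator on a finite set $Z$, and let $\delta>0$. There are $\theta>0$ and $\kappa\in\mathbb N$ such that the following holds for all $R$. If $\varphi,\psi:Z^R\to[0,1]$ have means at least $\delta$ and $\langle\varphi,T^{\otimes R}\psi\rangle=0$, then some coordinate $c$ has $\mathrm{Inf}_c^{\le\kappa}(\varphi)\ge\theta$ and $\mathrm{Inf}_c^{\le\kappa}(\psi)\ge\theta$.

Here $\mathrm{Inf}_c^{\le\kappa}$ is the sum of the squared Fourier coefficients that involve coordinate $c$ and at most $\kappa$ coordinates in all. For a $[0,1]$-valued function these influences sum to at most $\kappa$.

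*Proof of Proposition 4.* We prove the statement with $2d$ colours.

*The operator.* Let $Z=[2d]^d$. For uniform $z\in Z$, let $S(z)$ be a uniformly random $d$-subset of $[2d]$ containing the symbols of $z$. By symmetry, $S(z)$ is uniformly distributed. Now draw a uniform $d$-subset $S$, and then draw independently $z$ conditioned on $S(z)=S$ and $z'$ conditioned on $S(z')=[2d]\setminus S$.

The pair $(z,z')$ is exchangeable and has uniform marginals, so it defines a symmetric Markov operator $T$. Its transitions are exactly the pairs with no common symbol. Every state leads to a constant tuple, and the $2d\ge4$ constant tuples are pairwise adjacent. Hence $T$ is irreducible and aperiodic.

Let $\delta=1/(2K)$, take $\theta$ and $\kappa$ from (I), and put $t=d^2\kappa/\theta$. Take a game from (G) with $\gamma<\delta^2/(2t^2)$.

*The graph.* Let $P_0$ and $Q_0$ be the operators on $\mathbb R^{\mathcal F}$ that average over the constraints with the same left and the same right variable, respectively. Place an explicit regular expander, with loops and parallel edges allowed, on each of these classes. For any constant $\lambda>0$ this gives symmetric random walk matrices $P,Q$ of bounded degree with $\|P-P_0\|\le\lambda$ and $\|Q-Q_0\|\le\lambda$.

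The graph $G$ has vertex set $\mathcal F\times[2d]^{\Sigma_1}$. For each walk $e,f,f',e'$ with steps in $P,Q,P$, join $(e,x)$ to $(e',x')$ if
$$x_a\ne x'_{a'}\quad\text{whenever}\quad\pi_f(a)=\pi_{f'}(a').$$
The maximum degree of $G$ is bounded by a constant.

If the game is satisfiable, colour $(e,x)$ by $x_a$, where $a$ is the value of the left variable of $e$. This is a proper $2d$-colouring. In particular, if $G$ has a loop then the game is not satisfiable, and we output a fixed large clique instead.

*Soundness.* Suppose that $G$ has a stable set of density at least $2\delta$. Let $\varphi_e$ be its indicator on $\{e\}\times[2d]^{\Sigma_1}$. The set $U=\{e:\mathbb E\varphi_e\ge\delta\}$ has density at least $\delta$. For $e\in U$ let
$$\mathcal L(e)=\{a:\mathrm{Inf}_a^{\le d\kappa}(\varphi_e)\ge\theta/d\},$$
and let $\mathcal L(e)=\emptyset$ otherwise. Then $|\mathcal L(e)|\le t$.

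Take a walk $e,f,f',e'$ with both ends in $U$. Group the coordinates of $\varphi_e$ by the fibres of $\pi_f$ and those of $\varphi_{e'}$ by the fibres of $\pi_{f'}$, padding each fibre to size $d$ with dummy coordinates. This gives two functions on $Z^{\Sigma_2}$, and by stability they satisfy the hypothesis of (I).

The influence of a group at level $\kappa$ is at most the sum of the influences of its members at level $d\kappa$. Hence $\pi_f(\mathcal L(e))$ meets $\pi_{f'}(\mathcal L(e'))$.

Let $\ell_a(e)=\mathbf 1[a\in\mathcal L(e)]$ and $H_c(f)=\sum_{a\in\pi_f^{-1}(c)}(P\ell_a)(f)$. Averaging over walks, with inner products taken under the uniform distribution on $\mathcal F$, gives
$$\langle P\mathbf 1_U,QP\mathbf 1_U\rangle\le\sum_{c\in\Sigma_2}\langle H_c,QH_c\rangle.$$
Replace $P,Q$ by $P_0,Q_0$ throughout, and write $H_c^0$ for the resulting functions. The alphabets are fixed, so for small enough $\lambda$ the two sides change by at most $\delta^2/2$ in total. The left-hand side becomes $\|Q_0P_0\mathbf 1_U\|^2\ge\delta^2$. Therefore
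$$\sum_c\langle H_c^0,Q_0H_c^0\rangle\ge\delta^2/2.$$

Independently give each left variable the value $a$ with probability $P_0\ell_a/t$, and each right variable the value $c$ with probability $Q_0H_c^0/t$. These probabilities sum to at most $1$, and the remainder is assigned arbitrarily. In expectation, a fraction at least $\delta^2/(2t^2)>\gamma$ of the constraints is satisfied.

In the negative case of (G), every stable set thus has density below $2\delta=1/K$, and so $\chi_f(G)\ge K$. ∎
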